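# Superpolynomial cost of nonadaptive tomography for nearly product states close to the boundary of the state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the number of copies needed to estimate, to trace distance $\epsilon$, an $n$-qubit state that lies within trace distance $\eta$ of a product of mixed one-qubit states. Copies are measured one at a time. For fixed $\eta>0$ and $\epsilon$ with $C\eta\le\epsilon\le1/5$, where $C$ is an absolute constant, we prove that the best nonadaptive scheme needs $\exp[\Theta((n/\ln n)^{1/3})]$ copies, even if its measurements are entangled across all qubits. One adaptive change of single-qubit bases reduces this number to $O(n/\epsilon^2)$. The gap is caused by the boundary that nonnegativity imposes on each qubit. If the Bloch vectors of the product state stay a distance $\delta\le1/2$ from the sphere, the exponent is of order $\min\{1/(\delta\ln(e/\delta)),(n/\ln n)^{1/3}\}$, apart from a prefactor of at most $n\ln n$. For exact product states and sufficiently small $\epsilon$, the nonadaptive and adaptive costs are $\Theta(n^2/(\epsilon^2\ln n))$ and $\Theta(n/\epsilon^2)$.

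## I. Introduction

Tomography of many qubits is feasible only within a model with few parameters, and the simplest model is a product of mixed one-qubit states. No device prepares a product state exactly, so a useful scheme must tolerate a small deviation from the model. The measurements are usually fixed, or drawn at random, before any data are seen. Standard Pauli tomography and classical shadows [1] are nonadaptive in this sense. It is therefore important to know how much data such schemes need.

For one qubit, Sugiyama, Turner and Murao [2] showed that the answer is sensitive to the boundary of the Bloch ball. Using Gaussian and linear-boundary approximations, they derived a sample size $N^*$ beyond which the asymptotic theory applies. At distance $\delta$ from the sphere, $N^*$ is of order $1/\delta$ if a measurement axis is aligned with the state, and of order $1/\delta^2$ otherwise. Aligning the measurement adaptively removes the associated loss in infidelity [3,4]. Related nonadaptive lower bounds for the infidelity appear in [5,6].

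This effect is usually associated with the infidelity alone. In trace distance it changes only constants for one qubit, and adaptivity does not improve the order of the single-copy cost for unrestricted states in any dimension [7]. Exponential advantages of adaptivity have recently been obtained for certain structured families [8].

The closest earlier work is that of Arulandu, Diakonikolas, Kane and Li [9]. They gave an efficient adaptive algorithm with error $O(\eta\ln(1/\eta))$ for states within distance $\eta$ of a product state. They also showed that adaptivity is necessary when only single-qubit two-outcome projective measurements are allowed. That restriction excludes random Clifford measurements and all other measurements that entangle the qubits of a copy. To our knowledge, no superpolynomial bound was known for these, and the true nonadaptive cost had not been determined.

In this paper we remove the restriction and determine the order of the exponent, including its logarithm and its dependence on the distance to the boundary. For many qubits, the polynomial divergence of $N^*$ becomes an almost exponential one, and it appears in trace distance.

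We borrow several ideas. The two-stage reduction to a classical problem and the use of moment matching follow [9]. The complex-analytic estimator is inspired by work on noisy population recovery [10,11], where the exponent $1/3$ also occurs. The logarithmic divergence of the Fisher information of the uniform qubit measurement is known; see, for example, [12]. The main new ingredient is Lemma 1, which bounds mixed radial derivatives of all orders for an arbitrary entangled measurement.

Section II fixes the setting and states the results. Section III treats nearly product states, and Section IV treats exact product states. Section V summarizes.

## II. Tomography of nearly product states

Let $n\ge2$. A qubit state is written $\rho(s)=\frac12(I+s\cdot\sigma)$ with $\|s\|\le1$. We use $D$ both for the trace distance $\frac12\|\rho-\rho'\|_1$ and for the total variation distance. The letters $c,C$ denote positive absolute constants that may change between formulas.

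Multiplicativity of the fidelity and the Fuchs–van de Graaf inequality give

$$
D\Big(\bigotimes_j\rho(s_j),\bigotimes_j\rho(s'_j)\Big)^2\le\sum_j\frac12\Big(1-s_j\cdot s_j'-\sqrt{1-\|s_j\|^2}\sqrt{1-\|s_j'\|^2}\Big).\tag{1}
$$

For $0\le\delta\le1/2$, let $\mathcal P_\delta$ be the set of states $\bigotimes_{j=1}^n\rho(s_j)$ with all $\|s_j\|\le1-\delta$. Thus $\mathcal P_0$ contains every product state.

A scheme *succeeds* if, for every $\rho$ within trace distance $\eta$ of $\mathcal P_\delta$, its estimate is within trace distance $\epsilon>0$ of $\rho$ with probability at least $2/3$. The estimate may be any state.

Each of the $N$ copies is measured separately with an arbitrary $n$-qubit POVM. The design is *nonadaptive* if all $N$ POVMs are chosen, possibly at random, before the experiment. It is *adaptive* if they may depend on earlier outcomes. Let $N^{\rm na}$ and $N^{\rm ad}$ be the smallest $N$ for which a successful scheme of each kind exists.

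Every POVM can be written as $\Pi(do)=2^n\tau_o\,\mu(do)$, where $\mu$ is a probability measure and each $\tau_o$ is a state. The outcome $o$ then has density $2^n\mathrm{Tr}[\tau_o\rho]$ with respect to $\mu$.

The *uniform measurement* applies the POVM $(I+v\cdot\sigma)\,dv$ to each qubit, where $dv$ is the uniform probability measure on the sphere. It amounts to measuring each qubit along an independent random axis.

Let $B_p$ be the distribution of independent bits with means $p_1,\dots,p_n$. We use the minimum distance estimator of Yatracos [13] in the following form. Suppose that a distribution $P$ satisfies $D(P,B_p)\le\eta$ for some $p\in[0,3/4]^n$. Then $N$ samples from $P$ yield $q\in[0,3/4]^n$ such that, with probability at least $0.99$,

$$
D(B_q,B_p)\le4\eta+C\sqrt{n/N}.\tag{2}
$$

The rate follows because, for parameters with positive entries, the sets $\{x:B_q(x)>B_{q'}(x)\}$ are halfspaces. Their VC dimension is at most $n+1$.

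The boundary enters our results through

$$
\Phi:=\min\Big\{\frac1{\delta\ln(e/\delta)},\ \Big(\frac n{\ln n}\Big)^{1/3}\Big\}\ \ge 1,
$$

where the first entry is infinite for $\delta=0$.

**Theorem 1.** *Let $n\ge2$, $0\le\delta\le1/2$ and $0\le\eta\le\epsilon\le1/5$.*

*(a) We have*
$$N^{\rm na}\ge\tfrac16\exp\big[c\,(\eta/\epsilon)^2\,\Phi\big].$$

*(b) If $\epsilon\ge C\eta$, the uniform measurement achieves*
$$N^{\rm na}\le n\ln n\,\exp\big[C\,\Phi\ln(1/\epsilon)\big].$$

*(c) If $\epsilon\ge C\eta$, single-qubit measurements with one adaptive step achieve*
$$N^{\rm ad}\le Cn/\epsilon^2.$$

Fix $\eta>0$ and $\epsilon$ with $C\eta\le\epsilon\le1/5$. Theorem 1 shows that the nonadaptive cost is polynomial in $n$ exactly when $\Phi=O(\ln n)$. For $\delta=0$ it gives $\ln N^{\rm na}=\Theta((n/\ln n)^{1/3})$.

A gap remains even when the model is exact.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that, for $n\ge2$, $\eta=\delta=0$ and $\epsilon\le\epsilon_0$,*

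$$
N^{\rm na}=\Theta\Big(\frac{n^2}{\epsilon^2\ln n}\Big),\qquad N^{\rm ad}=\Theta\Big(\frac n{\epsilon^2}\Big),
$$

*with absolute implied constants. For $\epsilon\le\epsilon_0$, the lower bound on $N^{\rm ad}$ holds for every $\delta\le1/2$ and $\eta\ge0$.*

## III. Theoretical analysis

In this section we prove Theorem 1.

### A. Two lemmas

The first lemma describes what a measurement can learn about the Bloch radii when it is chosen without knowledge of the directions.

**Lemma 1.** *Let $\tau$ be any $n$-qubit state and let $r_1,\dots,r_n\in[0,1)$. Let $u_1,\dots,u_n$ be independent uniform unit vectors. For $S\subseteq\{1,\dots,n\}$ put*

$$
Z_S:=\mathrm{Tr}\Big[\tau\,\Big(\bigotimes_{j\in S}u_j\cdot\sigma\ \bigotimes_{j\notin S}(I+r_ju_j\cdot\sigma)\Big)\Big],\qquad Z:=Z_\emptyset>0 .
$$

*Then $\mathbb EZ=1$ and*

$$
\mathbb E\,\frac{Z_S^2}{Z}\le\prod_{j\in S}\ln\frac e{1-r_j}.\tag{3}
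$$

*Proof.* The identity $\mathbb EZ=1$ follows from $\mathbb Eu_j=0$.

We first show that $\mathbb E[1/Z]\le\prod_j\ln(e/(1-r_j))$, for any number of qubits. Fix all directions except the last. Tracing $\tau$ against positive operators on the other qubits leaves a positive operator on the last qubit. Hence

$$Z=Z'\,(1+r_n\,a\cdot u_n),\qquad\|a\|\le1,$$

where $Z'$ is the same quantity for the reduced state of the first $n-1$ qubits. Neither $Z'$ nor $a$ depends on $u_n$. A coordinate of $u_n$ is uniform on $[-1,1]$, so

$$
\mathbb E_{u_n}\frac1{1+r_na\cdot u_n}=\sum_{l\ge0}\frac{(r_n\|a\|)^{2l}}{2l+1}\le1+\sum_{l\ge1}\frac{r_n^l}{l}=\ln\frac e{1-r_n}.
$$

Induction proves the claim.

Now fix the directions outside $S$, and trace $\tau$ against $\bigotimes_{j\notin S}(I+r_ju_j\cdot\sigma)$. The result is $w\tau'$, where $\tau'$ is a state on $S$, $w>0$ and $\mathbb Ew=1$. We have $|Z_S|\le w$ and $Z=wZ(\tau')$, so $Z_S^2/Z\le w/Z(\tau')$. Apply the claim to $\tau'$, and then average over the remaining directions. ∎

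For $|S|=1$, Eq. (3) says that the radial Fisher information, averaged over directions, diverges at most logarithmically at the boundary. An aligned measurement has information $1/(1-r^2)$. This is the contrast found in [2]. The lemma shows that it persists at every order for entangled measurements.

The second lemma describes the distance between product distributions and supplies tests that detect it. Given $p,q\in[0,3/4]^n$, call $h\in\mathbb R^n$ *admissible* if

$$|h_j|\le1\ \text{ for all } j,\qquad\sum_j(p_j+q_j)h_j^2\le1.$$

Define

$$
\kappa(p,q):=\max_{h\ \rm admissible}\sum_j(p_j-q_j)h_j,\qquad
f_h(x):=\prod_j\Big(1-\frac{h_j}{h_j+i}\,x_j\Big).
$$

Note that $|f_h|\le1$ on $\{0,1\}^n$. We write $\mathbb E_p$ for expectation under $B_p$.

**Lemma 2.** *With $\kappa=\kappa(p,q)$,*

$$
\frac{\min\{1,\kappa\}}{192}\le D(B_p,B_q)\le3\kappa .\tag{4}
$$

*Moreover, some admissible $h$ satisfies*

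$$
|\mathbb E_pf_h-\mathbb E_qf_h|\ge\frac{\min\{1,\kappa\}}{96}\ge\frac{D(B_p,B_q)}{288}.\tag{5}
$$

*Proof.* Put $p(t)=(1-t)q+tp$. Let $W$ be an indicator function with $\mathbb E_pW-\mathbb E_qW=D(B_p,B_q)$. Let $g_j(t)$ be the $j$th partial derivative of $p'\mapsto\mathbb E_{p'}W$ at $p(t)$.

We have $|g_j|\le1$. Bessel's inequality for the orthogonal functions $x_j-p_j(t)$ gives

$$\sum_jp_j(t)(1-p_j(t))g_j(t)^2\le\mathrm{Var}\,W\le\tfrac14 .$$

Since $1-p_j(t)\ge1/4$ and $p_j(t)\ge\min\{t,1-t\}(p_j+q_j)$, the vector $\sqrt{\min\{t,1-t\}}\,g(t)$ is admissible. Therefore

$$
D(B_p,B_q)=\int_0^1\sum_j(p_j-q_j)g_j(t)\,dt\le2\sqrt2\,\kappa .
$$

This proves the upper bound in (4) and the second inequality in (5).

Next let $h$ attain $\kappa$. Put $\theta=1/(12\max\{1,\kappa\})$ and $w_j=\theta h_j/(\theta h_j+i)$. Then

$$|w_j|\le\theta|h_j|,\qquad|w_j+i\theta h_j|\le\theta^2h_j^2,\qquad0\le\mathrm{Re}\,w_j\le\theta^2h_j^2.$$

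Because $\mathbb E_pf_{\theta h}=\prod_j(1-w_jp_j)$, we have $\mathbb E_pf_{\theta h}=e^G\,\mathbb E_qf_{\theta h}$ with

$$
G=\sum_j(p_j-q_j)\int_0^1\frac{-w_j\,dt}{1-w_jp_j(t)}=\sum_j(p_j-q_j)(i\theta h_j+e_j),\qquad|e_j|\le3\theta^2|h_j|.
$$

The real and imaginary parts of the vector $(e_j/3\theta^2)_j$ are admissible, as are their negatives. Hence $|G-i\theta\kappa|\le6\theta^2\kappa$, and so $\theta\kappa/2\le|G|\le1/8$. It follows that $|e^G-1|\ge\theta\kappa/4$. Also,

$$|\mathbb E_qf_{\theta h}|\ge\prod_j(1-q_j\mathrm{Re}\,w_j)\ge1-\theta^2\ge\tfrac12 .$$

The admissible vector $\theta h$ therefore gives a difference of at least $\theta\kappa/8=\min\{1,\kappa\}/96$. Since $|f_{\theta h}|\le1$, the lower bound in (4) follows. ∎

### B. Lower bound for nonadaptive designs

We prove Theorem 1(a) by constructing two distant states, each nearly a product, whose outcome distributions almost coincide.

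At least one copy is always needed, so we may assume $\eta>0$. Put

$$
K=\epsilon/\eta,\qquad A=2\cdot10^4,\qquad c_0=\frac1{16eA^2},\qquad k=\Big\lfloor\frac{c_0\Phi}{K^2}\Big\rfloor .
$$

It suffices to show that $N\ge2^k/3$ when $k\ge1$. In that case $\Phi\ge4$.

*A family of product states.* The function $x\ln(e/x)$ increases on $(0,1]$ and lies between $x$ and $2\sqrt x$. Define $\lambda\in(0,1)$ by

$$\lambda\ln(e/\lambda)=2/\Phi.$$

Then $\Phi^{-2}\le\lambda\le1/2$. Also $\lambda\ge2\delta$, because $2\delta\ln(e/2\delta)\le2/\Phi$.

Let $m=\lceil(AkK)^2/\lambda\rceil$. We have

$$
m\le(AkK)^2\,\Phi\ln(e/\lambda)\le A^2c_0^2\,\Phi^3\ln(e\Phi^2)\le3A^2c_0^2\,n\le n .
$$

Choose independent uniform directions $u_j$ and signs $b_j=\pm1$. For $t\in[-1,1]$, let $\pi_t$ be the product state whose first $m$ Bloch vectors are

$$(1-\lambda+\lambda tb_j)\,u_j$$

and whose other qubits are maximally mixed. For $|t|\le1/2$ it belongs to $\mathcal P_\delta$.

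Put $t_0=\eta/k$, so that $t_0\sqrt{m\lambda}\ge A\epsilon$. We claim that, for all $u$ and $b$,

$$
D(\pi_0,\pi_{t_0})>4\epsilon.\tag{6}
$$

The two states commute. Their distance is that between distributions of $m$ independent bits with means $\lambda/2$ and $\lambda(1-t_0b_j)/2$.

- If $\epsilon\le10^{-3}$, the admissible vector $h_j=b_j/\sqrt{2m\lambda}$ gives $\kappa\ge A\epsilon/3$. Then (4) gives (6).
- If $\epsilon>10^{-3}$, consider the statistic $\sum_jb_jx_j$. Its two means differ by $m\lambda t_0/2$, and both variances are at most $m\lambda$. Chebyshev's inequality gives a distance of at least $1-32/(A\epsilon)^2>4/5\ge4\epsilon$.

*Matching moments.* For a real polynomial $\psi$ of degree at most $k$, Bernstein's inequality states that $|\psi'(t)|\le k(1-t^2)^{-1/2}\max_{[-1,1]}|\psi|$. Hence

$$|\psi(t_0)-\psi(0)|\le2\eta\max_{[-1,1]}|\psi|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1,1]$, of norm at most $2\eta$, such that $\int\psi\,d\omega=\psi(t_0)-\psi(0)$ for all such $\psi$. Taking $\psi=1$ shows that its positive and negative parts $\omega^\pm$ have the same mass $M\le\eta$. Define

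$$
\rho_0=\frac{\pi_0+\int\pi_t\,\omega^+(dt)}{1+M},\qquad
\rho_1=\frac{\pi_{t_0}+\int\pi_t\,\omega^-(dt)}{1+M}.
$$

Both states are within $\eta$ of $\mathcal P_\delta$, and $D(\rho_0,\rho_1)>2\epsilon$ by (6). The two mixing distributions of $t$ have equal moments up to order $k$.

*Outcome distributions.* Fix any POVM. Apply Lemma 1 to $\tau_o$, with $r_j=1-\lambda$ for $j\le m$ and $r_j=0$ otherwise. The outcome density under $\pi_t$ is

$$
\sum_{l=0}^m t^lQ_l(o),\qquad Q_l=\lambda^l\sum_{\substack{S\subseteq\{1,\dots,m\}\\|S|=l}}Z_S\prod_{j\in S}b_j .
$$

The products of signs are orthonormal, and neither $Z$ nor $Z_S$ depends on $b$. For each $o$, the Cauchy–Schwarz inequality and Lemma 1 give

$$
\big(\mathbb E_{u,b}|Q_l|\big)^2\le\mathbb E_{u,b}\frac{Q_l^2}{Z}\le\binom ml\big(\lambda^2\ln(e/\lambda)\big)^l .
$$

We use $\binom ml\le(em/l)^l$ and $m\lambda\le2(AkK)^2$. For $l>k$ the right side is at most

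$$
\Big(\frac{4eA^2kK^2}{\Phi}\Big)^l\le4^{-l}.
$$

The terms with $l\le k$ cancel between $\rho_0$ and $\rho_1$, and each higher moment differs by at most $2$. The total variation distance between the two outcome distributions, averaged over $(u,b)$, is therefore at most $\sum_{l>k}2^{-l}=2^{-k}$.

For a fixed nonadaptive design and fixed $(u,b)$, the $N$ outcomes are independent. The average distance between the two laws of the whole data set is thus at most $N2^{-k}$. The same bound holds after averaging over a random design.

A successful scheme distinguishes $\rho_0$ from $\rho_1$ with probability $2/3$ for every $(u,b)$. Hence $N2^{-k}\ge1/3$. ∎

Both hard states are separable, and the bound holds even if $u$ and $b$ are revealed after the measurements. The random signs remove the cross terms between different sets $S$, which an entangled measurement could otherwise exploit.

### C. Alignment and the adaptive estimator

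Both upper bounds begin by finding approximate eigenbases. Given unit vectors $u_j$, label the eigenvectors of $u_j\cdot\sigma$ with eigenvalues $+1$ and $-1$ by $x_j=0$ and $x_j=1$. Let $\pi_u(p)$ be the state that is diagonal in this basis with eigenvalues $B_p(x)$.

**Lemma 3.** *Let $D(\rho,\pi)\le\eta$ with $\pi=\bigotimes_j\rho(s_j)$. Suppose that $\beta:=C(\eta+\sqrt{n/N})\le1/2$, for a sufficiently large $C$. Then $N$ uniform measurements of $\rho$ yield unit vectors $u_j$ such that, with probability at least $0.97$, the numbers $p_j=(1-s_j\cdot u_j)/2$ satisfy*

$$p_j\le3/4\ \text{ for all } j,\qquad D(\pi,\pi_u(p))\le\beta .$$

*Proof.* Fix an axis $\alpha\in\{1,2,3\}$, and record for each qubit whether the outcome has $v_{j\alpha}>0$. Under $\pi$ these bits are independent, with means $1/2+s_{j\alpha}/4$. Under $\rho$ their distribution differs by at most $\eta$, so (2) applies.

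For distinct $q,q'\in[0,3/4]^n$, the admissible vector $(q-q')/(2\|q-q'\|)$ shows that $\kappa(q,q')\ge\|q-q'\|/2$. For large $C$ the right side of (2) is below $1/192$, so (4) converts (2) into a Euclidean bound on the means. Using all three axes, we obtain vectors $\hat s_j$ with

$$\sum_j\|\hat s_j-s_j\|^2\le\beta^2,$$

with probability at least $0.97$.

Choose $u_j$ so that $\hat s_j=\|\hat s_j\|u_j$. Then $s_j\cdot u_j\ge-\beta$, which gives $p_j\le3/4$. The component $s_j^\perp$ of $s_j$ orthogonal to $u_j$ has length at most $\|\hat s_j-s_j\|$.

The state $\pi_u(p)$ has Bloch vectors $s_j-s_j^\perp$. Each term of (1) is then at most $\|s_j^\perp\|^2/2$, which proves the second claim. ∎

Let $\pi\in\mathcal P_\delta$ be within $\eta$ of $\rho$. If $\epsilon\ge C\eta$, Lemma 3 gives $\beta\le\epsilon/4$ from $O(n/\epsilon^2)$ copies. We condition on its success.

Let $P$ be the diagonal of $\rho$ in the basis defined by $u$. Then

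$$D(P,B_p)\le\eta,\qquad p\in[\delta/2,3/4]^n,$$

and every $q$ satisfies

$$
D(\rho,\pi_u(q))\le\eta+\epsilon/4+D(B_p,B_q).\tag{7}
$$

An adaptive scheme now measures further copies along the axes $u_j$ and so samples $P$ directly. By (2) and (7), another $O(n/\epsilon^2)$ copies suffice. This proves Theorem 1(c). ∎

### D. Nonadaptive estimator

We now prove Theorem 1(b). The scheme continues with the uniform measurement and uses the vectors $u_j$ only in the data analysis.

*Reduction to a noisy channel.* For each new copy, record $z_j=(1+u_j\cdot v_j)/2$. The POVM density of $z_j\in[0,1]$ is

$$2z_j|0\rangle\langle0|+2(1-z_j)|1\rangle\langle1|.$$

We may therefore regard $z$ as generated in two steps. First $x$ is drawn from $P$. Then the $z_j$ are drawn independently, with density $2z_j$ if $x_j=0$ and $2(1-z_j)$ if $x_j=1$.

For $R\ge e^4$ and a single coordinate $z$, define

$$
\xi(z)=\frac{z^{-1}\mathbf 1\{z\ge1/R\}-2(1-1/R)}{2\ln R-4(1-1/R)} .
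$$

The denominator is at least $\ln R$. The function $z^{-1}\mathbf 1\{z\ge1/R\}$ has second moment $2\ln R$ when $x_j=0$, and at most $2R$ when $x_j=1$. Direct integration then gives

$$
\mathbb E[\xi(z_j)\,|\,x_j]=x_j,\qquad
\mathbb E[\xi^2\,|\,x_j=0]\le\frac2{\ln R},\qquad
\mathbb E[\xi^2\,|\,x_j=1]\le R.\tag{8}
$$

**Lemma 4.** *Let $0<\gamma<1$ and $h\in\mathbb R^n$ with $\delta\sum_jh_j^2\le1$. There is a function $g_h(z)$ such that, for every $x\in\{0,1\}^n$,*

$$
\big|\mathbb E[g_h|x]-f_h(x)\big|\le\gamma,\qquad
\mathbb E\big[|g_h|^2\,\big|\,x\big]\le\exp[C\Phi\ln(e/\gamma)].
$$

*Proof.* Take $R=e^4\Phi$ and $a=1+2\ln(1/\gamma)$. For $\mathrm{Re}\,\zeta>0$ define

$$
w_j(\zeta)=\frac{h_j}{\zeta h_j+i},\qquad
F(\zeta,x)=\prod_j(1-w_j(\zeta)x_j),\qquad
\Gamma(\zeta)=\frac{e^{a(\zeta-1)+(\zeta-1)^2/R}}{\zeta(\zeta-1)} .
$$

The function $F$ is analytic in $\zeta$, and $F(1,x)=f_h(x)$. Since

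$$\mathrm{Re}\,w_j=|w_j|^2\,\mathrm{Re}\,\zeta,\tag{9}$$

we have $|F|\le1$ for $\mathrm{Re}\,\zeta\ge1/2$ and $x\in\{0,1\}^n$.

Let $J_b(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=b}F(\zeta,x)\Gamma(\zeta)\,d\zeta$. The residue theorem gives $f_h=J_R-J_{1/2}$.

Write $y=\mathrm{Im}\,\zeta$. On both lines $|\zeta(\zeta-1)|\ge\frac14+y^2$, and $\frac1{2\pi}\int(\frac14+y^2)^{-1}dy=1$. Hence

$$|J_{1/2}(x)|\le e^{-a/2+1/(4R)}\le\gamma .$$

Define $g_h(z)=J_R(\xi(z_1),\dots,\xi(z_n))$. Since $J_R$ is affine in each argument, (8) gives $\mathbb E[g_h|x]=J_R(x)$. This proves the bias bound.

For the second moment let $\zeta=R+iy$. By (8) and (9),

$$
\mathbb E\big[|1-w_j\xi|^2\,\big|\,x_j=0\big]\le1+\frac{2|w_j|^2}{\ln R},\qquad
\mathbb E\big[|1-w_j\xi|^2\,\big|\,x_j=1\big]\le1-2R|w_j|^2+R|w_j|^2\le1 .
$$

The conditional $L^2$ norm of $F(\zeta,\xi(z))$ is therefore at most $\exp(\sum_j|w_j|^2/\ln R)$. We claim that

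$$
\frac1{\ln R}\sum_j|w_j|^2\le R+\frac{y^2}R.\tag{10}
$$

Note that $|w_j|^2=h_j^2/(R^2h_j^2+(1+yh_j)^2)\le R^{-2}$. There are two cases.

- If $\Phi=(n/\ln n)^{1/3}$, then $\ln R\ge\frac16\ln n$. The left side of (10) is at most $6\Phi^3/R^2\le R$.
- If $\Phi=1/(\delta\ln(e/\delta))$, then $\ln R\ge\frac12\ln(e/\delta)$. Treating $|yh_j|\le1/2$ and $|yh_j|>1/2$ separately gives $|w_j|^2\le4h_j^2(1+y^2/R^2)$. The left side of (10) is at most $8\Phi(1+y^2/R^2)$, and $8\Phi\le R$.

On this line the numerator of $\Gamma$ has modulus at most $\exp(aR+R-y^2/R)$. By (10) and Minkowski's inequality, the conditional $L^2$ norm of $g_h$ is at most $e^{(a+2)R}$. ∎

Moving the contour to the right reduces the noise from the qubits but increases the size of the kernel. The balance $n/(R^2\ln R)\approx R$ is the source of the exponent $(n/\ln n)^{1/3}$.

*Selecting the estimate.* Let $\gamma$ be a sufficiently small constant multiple of $\epsilon$. Choose a grid $\mathcal G\subset[\delta/2,3/4]^n$ of at most $(2n/\gamma)^n$ points, within $\ell^1$ distance $\gamma$ of every point of the box. It contains a point $p'$ with $D(B_p,B_{p'})\le\gamma$.

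For each pair of grid points, choose $h$ as in (5). Admissibility implies $\delta\sum_jh_j^2\le1$, so Lemma 4 applies.

Apply the median-of-means estimator to the real and imaginary parts of each $g_h$. With probability at least $0.99$, this estimates all the numbers $\mathbb E_Pf_h$ to within $2\gamma$, using

$$
C\gamma^{-2}\,e^{C\Phi\ln(e/\gamma)}\,n\ln(2n/\gamma)\tag{11}
$$

copies.

Output $\pi_u(q)$, where $q\in\mathcal G$ minimizes the largest discrepancy between $\mathbb E_qf_h$ and these estimates. The discrepancy of $p'$ is at most $2\eta+4\gamma$, and hence so is that of $q$. The test chosen for the pair $(q,p')$ now gives

$$D(B_q,B_{p'})\le576(2\eta+4\gamma).$$

By (7), the total error is at most $\epsilon$ when $\epsilon\ge C\eta$. The sum of (11) and the cost of Lemma 3 is within the bound of Theorem 1(b). ∎

## IV. Analysis of exact product states

In this section we prove Theorem 2. The adaptive upper bound is already contained in Theorem 1(c).

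### A. Upper bound

Apply Lemma 3 with $\eta=0$. Since $\rho$ is a product state, $P=B_p$.

Take $R=\max\{e^4,\sqrt n\}$. Let $q_j$ be the average of $\xi(z_j)$ over $N$ further uniform measurements, clipped to $[0,3/4]$. By (8),

$$\mathbb E(q_j-p_j)^2\le\frac1N\Big(\frac2{\ln R}+Rp_j\Big).$$

Every admissible $h$ satisfies $\sum_j(p_j+1/n)h_j^2\le2$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb E\,\kappa(p,q)^2\le2\sum_j\frac{\mathbb E(q_j-p_j)^2}{p_j+1/n}\le\frac{2n}N\Big(\frac{2n}{\ln R}+R\Big)\le\frac{Cn^2}{N\ln n}.
$$

By (4), (7) and Markov's inequality, $N=Cn^2/(\epsilon^2\ln n)$ suffices. This also dominates the cost of Lemma 3.

### B. Lower bounds

We use Assouad's argument. Put $t=7680\,\epsilon$, and choose $\epsilon_0$ so that $t\le1/2$. For independent uniform directions $u_j$ and signs $b_j$, let $\pi^b$ be the product state with Bloch vectors

$$\Big(1-\frac{1-tb_j}n\Big)u_j .$$

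The directions are revealed after the measurements.

The corresponding bit means are $(1-tb_j)/(2n)$. Taking $h_j=\pm1/2$ in Lemma 2 gives

$$
D(\pi^b,\pi^{b'})\ge\frac{t\,H(b,b')}{384\,n},\tag{12}
$$

where $H$ is the Hamming distance.

Round the output of a successful scheme to the nearest $\pi^{b'}$. With probability at least $2/3$ we have $D(\pi^b,\pi^{b'})\le2\epsilon$, and hence $H(b,b')\le n/10$. The expected fraction of wrong signs is therefore at most $0.4$.

Flipping $b_j$ changes one Bloch radius by $2t/n$. Apply Lemma 1 with $S=\{j\}$. For any POVM, the $\chi^2$ divergence between the two outcome distributions, averaged over $u$, is at most

$$4t^2\ln(2en)/n^2 .$$

Relative entropy is bounded by the $\chi^2$ divergence and adds over independent copies. By Pinsker's and Jensen's inequalities, any guess of $b_j$ is wrong with probability at least

$$
\frac12\Big(1-\sqrt{2Nt^2\ln(2en)/n^2}\Big).
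$$

Comparison with $0.4$ gives $N^{\rm na}\ge cn^2/(\epsilon^2\ln n)$.

For the adaptive bound, take instead the states diagonal in the computational basis with bit means $(1-tb_j/\sqrt n)/2$. They lie in $\mathcal P_{1/2}$. They also satisfy (12), by Lemma 2 with $h_j=\pm1/(2\sqrt n)$.

Every measurement scheme on these states can be simulated from computational-basis samples. Flipping one sign gives a relative entropy of at most $6t^2/n$ per sample. The same argument yields $N^{\rm ad}\ge cn/\epsilon^2$. ∎

## V. Conclusions

We analyzed single-copy tomography of nearly product states in trace distance. For a fixed model error $\eta>0$ and a fixed target error with $C\eta\le\epsilon\le1/5$, the optimal nonadaptive cost is $\exp[\Theta((n/\ln n)^{1/3})]$, whereas one adaptive step makes it linear in $n$. Random single-qubit axes attain the optimal order of the exponent, so entangled measurements cannot replace alignment. The function $\Phi$ identifies the boundary of the Bloch ball as the cause: at a fixed distance from it, the nonadaptive cost is $O(n\ln n)$.

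The lower bound places no restriction on the estimate. It therefore also holds, at the same model error, for every model that contains the mixed product states, including matrix product density operators.

Our results concern the number of copies only. The constants are large and have not been optimized, the estimators are not claimed to be computationally efficient, and the dependence of the exponent on $\eta$ and $\epsilon$ is not determined sharply.
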